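\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{\bf Cointegration by Eigenanalysis:\\ A Short Proof and Corrected Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short analysis of the estimator of the cointegration space proposed by Zhang, Robinson and Yao (2019). One elementary inequality, which compares the estimator with least squares, replaces matrix perturbation theory. We do not prove their main theorem as stated, because it is false: each of its three rates fails in Gaussian examples, and so does its consistency claim. We prove a corrected theorem for arbitrary integer orders and drifts. Without drift, the estimator is consistent when the largest order is at most twice the smallest positive one, and this threshold is sharp. For a single order we obtain the exact rate, which is the stated $n^{-1}$ in the usual unit-root case.
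\end{abstract}

\begin{quote}
\noindent{\sc Keywords}: Cointegration, Eigenanalysis, Least squares, Mixed integration orders.
\end{quote}

\section{Introduction}

A cointegrating combination of nonstationary series varies far less than any other combination. It can therefore be sought among the eigenvectors belonging to the small eigenvalues of a second-moment matrix. Harris (1997) studied this approach for the sample covariance matrix of $I(1)$ series. Chen and Hurvich (2006) used an averaged periodogram and separated subspaces with different memory parameters, at a rate given by the gap between those parameters. Ammon, Hartl and Tschernig (2026) obtained rates of the same kind for principal components in factor models. Zhang, Robinson and Yao (2019), henceforth ZRY, proposed a sum of squared sample autocovariance matrices and allowed unequal integration orders. Gao and Tsay (2020) use the same matrix for $I(1)$ panels.

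The main result of ZRY is their Theorem 1, on consistency and rates in fixed dimension. (We refer throughout to the arXiv version.) Its proof uses four lemmas from a supplement, square roots of matrices with eigenvalues of different magnitudes, and a relative perturbation theorem of Dopico, Moro and Molera (2000). One step is invalid, and the theorem itself is false. We know of no earlier correction.

Our argument is as follows. Regress the stationary components on the nonstationary ones. The estimator minimizes a quadratic criterion, so it does at least as well as this regression. The residuals are exactly orthogonal to the regressors, so at other lags they meet only increments of the regressors and a few end terms. The Cauchy--Schwarz inequality then gives the bounds. No perturbation theorem, eigenvalue gap or matrix square root is needed.

Several ingredients are familiar. Using the variational characterization of eigenvectors in place of perturbation theory is an idea found in Vu and Lei (2013). Comparing a singular subspace with a regression is standard for rank-revealing QR factorizations; see Chan and Hansen (1990). The scaling of integrated regressors, the rotation of drifts and the least squares rates are those of Stock (1987), Sims, Stock and Watson (1990) and Stock and Watson (1993).

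Section 2 describes the estimator. Section 3 states the claims of ZRY and the results that replace them. Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Appendix, where Section \ref{sec:main} contains the whole proof of the corrected theorem.

\section{Methods}

\subsection{Setting}

We observe $y_t=Ax_t$ for $t=1,\dots,n$, where $A=(A_1,A_2)$ is a $p\times p$ orthogonal matrix and $x_t=(x_{t1}',x_{t2}')'$. The vector $x_{t2}$ has known dimension $r$, with $1\le r<p$. The components of $x_{t1}$ satisfy
\[
\nabla^{d_i}x_t^i=z_t^i\quad(t\ge1),\qquad x_t^i=0\quad(t\le0),
\]
for integers $d_1\ge\dots\ge d_{p-r}\ge1$. The process $\varepsilon_t=(z_t',x_{t2}')'$ is weakly stationary, and the drifts $\mu_i=\E z_t^i$ may be nonzero. The columns of $A_2$ span the cointegration space. Let $a_1<\dots<a_q$ be the distinct values of the $d_i$, and write $A_1=(A_{1q},\dots,A_{11})$, where $A_{1j}$ corresponds to the components of order $a_j$. Put
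\[
a_0=1/2,\qquad a_{q+1}=\infty,\qquad \alpha_j=\min(a_j-a_{j-1},\,a_{j+1}-a_j).
\]

A rotation within each group of equal order changes none of the spaces to be estimated. We may thus assume that at most one component in each group has a drift. Define the \emph{effective orders}
\[
e_i=d_i+\tfrac12\,1(\mu_i\ne0),\qquad a=\min_i e_i,\qquad b=\max_i e_i .
\]
Then $a=a_1+1/2$ if the lowest group is a single component with drift, and $a=a_1$ otherwise. Without drifts, $a=a_1$ and $b=a_q$.

\subsection{Estimation}

A tilde denotes subtraction of the sample mean, and $\|\cdot\|$ is the Frobenius norm. For a fixed integer $j_0$, let
\[
\wh\Sigma_j=\frac1n\sum_{t=1}^{n-j}\wt y_{t+j}\wt y_t',\qquad
\wh W=\sum_{j=0}^{j_0}\wh\Sigma_j\wh\Sigma_j'.
\]
ZRY take $j_0\ge1$; we also allow $j_0=0$. Arrange orthonormal eigenvectors of $\wh W$ by decreasing eigenvalue, and partition them like $A$ into $(\wh A_{1q},\dots,\wh A_{11},\wh A_2)$. The distance between two $m$-dimensional spaces with orthogonal projections $\wh P$ and $P$ is
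\[
\{1-\tr(\wh PP)/m\}^{1/2}=\|\wh P-P\|/\sqrt{2m}.
\]
Let $D_0$ be this distance for the column spaces of $\wh A_2$ and $A_2$, and $D_j$ that for $\wh A_{1j}$ and $A_{1j}$.

\section{Asymptotic Properties}

\noindent{\bf Condition 1.} The process $n^{-1/2}\sum_{t\le ns}(\varepsilon_t-\E\varepsilon_t)$, $0\le s\le1$, converges weakly to a Brownian motion $w=(w_1',w_2')'$ with covariance matrix $\Omega>0$.

\medskip
Let $f^i(s)=\mu_is^{d_i}/d_i!$ if $\mu_i\neq0$. Otherwise let $f^i$ be the $(d_i-1)$-fold integral of the $i$th coordinate $w^i$ of $w$. Put
\[
g^i=f^i-\int_0^1f^i,\qquad g=(g^1,\dots,g^{p-r})',\qquad H=\int_0^1gg'.
\]

\begin{remark}
Condition 1 is part (i) of Condition 1 of ZRY; their part (ii), on the sample autocovariances of $x_{t2}$, is not needed. They call the limit a Gaussian process. We take it to be Brownian, as it is under both of their sufficient conditions. Theorem \ref{th1}(i), (iii) use this only for the continuity of $w$ and the nonsingularity of $H$. Their proof also takes that nonsingularity for granted.
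\end{remark}

Theorem 1 of ZRY asserts that $D_0=o_p(1)$ under their Condition 1, and that
\begin{itemize}
\item[(Z1)] $D_0=O_e(n^{1-2a_1})$ if $a=a_1$;
\item[(Z2)] $D_0=O_e(n^{-2a_1})$ if $a=a_1+1/2$;
\item[(Z3)] $D_j=O_e(n^{-2\alpha_j})$ for $1\le j\le q$ if $\E z_t=0$.
\end{itemize}
We read $O_e$ as exact order in probability, which is how they use it. (Their printed definition requires only that the ratio be nonzero and finite, and so carries no rate.) Section 4 refutes all four assertions.

For the fastest rates we need a standard condition on the driftless $I(1)$ components. It is vacuous when $a>1$.

\medskip
\noindent{\bf Condition 2.} For each $i$ with $e_i=1$ and each $0\le j\le j_0$ there is a constant vector $\Delta_{ij}$ such that, jointly in $i,j$ and with the convergence in Condition 1,
\[
\frac1n\sum_{t=1}^{n-j}\wt x_t^i\,\wt x_{t+j,2}\dto\int_0^1g^i\,dw_2+\Delta_{ij}.
\]
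This holds, for example, for linear processes with 1-summable coefficients and i.i.d.\ innovations with finite fourth moments (Hamilton 1994, Proposition 18.1).

\begin{theorem}\label{th1}
Let Condition 1 hold.
\begin{itemize}
\item[(i)] $D_0=O_p(n^{1/2-a}+n^{b-2a-1/2})$. In particular, $D_0=o_p(1)$ if $b\le2a$.
\item[(ii)] If Condition 2 also holds, then $D_0=O_p(n^{-a}+n^{b-2a-1/2})$.
\item[(iii)] If $\E z_t=0$, then $D_j=O_p(\delta_j+\delta_{j+1})$ for $1\le j\le q$, where
\[
\delta_k=n^{a_{k-1}-a_k}(1+n^{a_q-a_k-1})\quad(1\le k\le q),\qquad\delta_{q+1}=0.
\]
In particular, $D_j=O_p(n^{-\alpha_j})$ if $a_q\le a_j+1$.
\item[(iv)] If $j_0=0$, the terms $n^{b-2a-1/2}$ and $n^{a_q-a_k-1}$ can be deleted. The estimator is then consistent for all orders and drifts.
\end{itemize}
\end{theorem}

Let $J$ be the diagonal matrix with entries $1(e_i=a)$. Let $\Delta$ have $i$th row $(j_0+1)^{-1}\sum_j\Delta_{ij}'$ if $e_i=1$, and zero otherwise.

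\begin{theorem}\label{th2}
Let Conditions 1 and 2 hold, and let $b\le a+1/2$, as is always the case when $q=1$. Then
\[
\sqrt r\,n^aD_0\dto\Big\|JH^{-1}\Big(\int_0^1g\,dw_2'+\Delta\Big)\Big\|,
\]
and the limit is almost surely positive. Hence $D_0=O_e(n^{-a})$.
\end{theorem}

\begin{remark}
When $q=1$ we have $D_1=\{r/(p-r)\}^{1/2}D_0$. Theorem \ref{th2} therefore decides the claims of ZRY for a single integration order. Under Conditions 1 and 2, (Z1) and (Z3) are true if $a_1=1$ and false if $a_1\ge2$, while (Z2) is always false.
\end{remark}

\section{Counterexamples}

All four examples satisfy both parts of Condition 1 of ZRY, and $A$ may be any orthogonal matrix. In the first three, $\varepsilon_t-\E\varepsilon_t$ is i.i.d.\ $N(0,I_p)$. Proofs are in Section \ref{sec:ex}.

\medskip
\noindent{\bf Example 1.} Let $p=2$, let $x_{t1}$ be a random walk with drift 1, and let $x_{t2}$ be white noise. Then $n^{3/2}D_0\dto|N(0,12)|$, whereas (Z2) gives the order $n^{-2}$.

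\medskip
\noindent{\bf Example 2.} Fix an integer $a\ge1$, and let $j_0\ge a+1$ and $p=j_0+3$. Take one $I(2a+1)$ component, $j_0+1$ components that are $I(a)$, and one stationary component, all without drift. Let $h=\nabla^ax_{a+1}$, a Gaussian vector that does not depend on $n$. Then
\begin{equation}\label{incons}
D_0\ge|h_p|/\|h\|-o_p(1).
\end{equation}
Since $h_p\ne0$ almost surely, the estimator is inconsistent. So for every $a$, the range $a_q\le2a_1$ in the driftless case of Theorem \ref{th1}(i) cannot be enlarged. With the value $j_0=5$ suggested by ZRY, one $I(3)$, six $I(1)$ and one $I(0)$ component suffice.

\medskip
\noindent{\bf Example 3.} Let $j_0=1$, and take three components of orders $2,1,0$, without drift. Theorem \ref{th1} shows that $D_0$ and $D_1$ are $O_p(n^{-1/2})$. Neither is $o_p(n^{-1/2})$, whereas (Z1) and (Z3) give the order $n^{-1}$.

\medskip
\noindent{\bf Example 4.} Let $p=2$ and $d_1=1$. Let $z_t,\eta_t$ be independent $N(0,1)$ variables, and let
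\[
x_{t2}=\eta_t+\sum_{k\ge2}\frac{z_{t-k}-z_{t+k}}{k\log k}.
\]
Then $nD_0\to\infty$ in probability. So Condition 2 cannot be dropped from Theorem \ref{th1}(ii), and even for $I(1)$ series (Z1) needs more than Condition 1.

\begin{remark}
The invalid step in ZRY is their bound $\|(W^x)^{-1/2}(\wh W^x)^{1/2}\|=O_p(1)$. Here $\wh W^x=A'\wh WA$, and $W^x$ is formed in the same way after deleting the off-diagonal blocks of each $A'\wh\Sigma_jA$. They deduce the bound from the boundedness of eigenvalues, but the product is not symmetric. In Example 1 its $(2,1)$ entry has exact order $n^{1/2}$.
\end{remark}

\section{Conclusions}

The properties of the eigenanalysis estimator follow from a single comparison with least squares. With one integration order the two methods have the same rate. With several, the lagged terms in $\wh W$ can slow convergence or destroy it, and taking $j_0=0$ removes the problem. We do not claim that the bounds of Theorem \ref{th1} are attained in every configuration. Nor have we treated the further results of ZRY on rank estimation, diverging dimension and fractional orders.

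\section{Appendix: Technical proofs}

Replacing $y_t$ by $A'y_t$ leaves all distances unchanged, so we take $A=I$. Let $X$ be the $n\times p$ matrix with rows $n^{-1/2}\wt x_t'$. Let $L$ be the $n\times n$ lag matrix, so that $(Lv)_1=0$ and $(Lv)_t=v_{t-1}$ for $t>1$. Then $\wh\Sigma_j=X'L^jX$, and for any $V$ with $p$ rows
\[
\tr(V'\wh WV)=\sum_{j=0}^{j_0}\|(L^jX)'XV\|^2 .
\]

\subsection{Proof of Theorem \ref{th1}}\label{sec:main}

Split $X=(X_1,X_2)$, where $X_2$ has $m$ columns and $S=X_1'X_1$ is invertible. Let
\[
B=S^{-1}X_1'X_2,\qquad R=X_2-X_1B
\]
be the least squares coefficients and residuals. Let $U=(U_1',U_2')'$ consist of the last $m$ eigenvectors of $\wh W$. We use the principle of Fan (1949): $U$ minimizes $\tr(Q'\wh WQ)$ subject to $Q'Q=I_m$.

\begin{lemma}\label{det}
$\displaystyle\ \|S(U_1+BU_2)\|^2\le\tr(U'\wh WU)\le\sum_{j=0}^{j_0}\|(L^jX)'R\|^2=:\rho^2.$
\end{lemma}

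\begin{proof}
The matrix $S(U_1+BU_2)=X_1'XU$ is a submatrix of $X'XU$, which gives the first inequality. For the second, let $V=(-B',I_m)'$, so that $XV=R$ and $V'V\ge I_m$. Taking for $Q$ an orthonormal basis of the column space of $V$,
\[
\tr(U'\wh WU)\le\tr\{(V'V)^{-1}V'\wh WV\}\le\tr(V'\wh WV)=\rho^2.\qedhere
\]
\end{proof}

The next lemma records the sizes of integrated series. Put $g_{nt}^i=n^{1/2-e_i}\wt x_t^i$.

\begin{lemma}\label{size}
Under Condition 1, $g_{n,\lceil ns\rceil}$ converges weakly to $g(s)$ in the uniform norm, $H$ is almost surely nonsingular, and
\begin{equation}\label{incr}
\Big\{\frac1n\sum_{t=1}^n(\nabla x_t^i)^2\Big\}^{1/2}=O_p(1+n^{e_i-3/2}).
\end{equation}
\end{lemma}

\begin{proof}
The series $x_t^i$ equals $\mu_i\binom{t+d_i-1}{d_i}$ plus the $d_i$-fold partial sum of $z_t^i-\mu_i$. By continuous mapping, $n^{1/2-e_i}x^i_{\lceil ns\rceil}$ converges to $f^i(s)$, jointly in $i$. This proves the first assertion. If $d_i\ge2$, the same argument applied to $\nabla x_t^i$ proves (\ref{incr}). If $d_i=1$, then (\ref{incr}) follows from Markov's inequality.

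Almost surely the quadratic covariation of $w$ along dyadic partitions of $[0,1]$ is $\Omega$. On that event no nonzero combination of its coordinates is continuously differentiable. Suppose that $\sum c_ig^i\equiv0$. If $c_i\ne0$ for some driftless $i$, let $d$ be the least order among such $i$. Differentiating $d-1$ times exhibits a nonzero combination of the $w^i$ as a continuously differentiable function, which is impossible. The remaining $g^i$ are polynomials of distinct positive degrees, so all $c_i$ vanish.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th1}.}\quad
Let $X_1$ consist of the columns of order at least $a_k$, and let $x_{t1},x_{t2}$ refer to this split. For (i) and (ii) take $k=1$. For (iii) take any $1\le k\le q$, and read $a=a_k$, $b=a_q$. Put
\[
\sigma=n^{a_{k-1}-1/2},\qquad\nu=n^{1/2-a},\qquad\tau=1+n^{b-3/2},
\]
so that $\sigma\ge1$ and $\nu\sigma\le1$. Let $N=\mathrm{diag}(n^{e_i-1/2})$ over the columns of $X_1$, and put $G=X_1N^{-1}$ and $H_n=G'G$.

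By Lemma \ref{size}, $H_n$ converges in distribution to a principal submatrix of $H$, so $G$ and $H_n^{-1}$ are $O_p(1)$. By the same lemma and weak stationarity, $X_2$ is $O_p(\sigma)$, as is $\wt x_{t2}$ for each fixed $t$. Hence
\begin{equation}\label{ols}
S^{-1}=N^{-1}H_n^{-1}N^{-1}=O_p(\nu^2),\qquad NB=H_n^{-1}G'X_2=O_p(\sigma),\qquad B=O_p(\nu\sigma).
\end{equation}

We now bound $\rho$. Let $K_j=(I-L^j)X_1$. For any matrix $Z$ with rows $n^{-1/2}\zeta_t'$, Lemma \ref{size} and the Cauchy--Schwarz inequality give
\begin{equation}\label{lag}
K_j'Z=\frac1n\sum_{t\le j}\wt x_{t1}\zeta_t'+\frac1n\sum_{t>j}(x_{t1}-x_{t-j,1})\zeta_t'
=O_p(\tau)\Big(\max_{t\le j}\|\zeta_t\|+\|Z\|\Big).
\end{equation}
For $Z=R=X_2-G(NB)$, the last factor is $O_p(\sigma)$ by (\ref{ols}). Since $X_1'R=0$, it follows that $(L^jX_1)'R=-K_j'R=O_p(\tau\sigma)$. Also $\|(L^jX_2)'R\|\le\|X_2\|\|R\|=O_p(\sigma^2)$. Thus $\rho=O_p(\sigma^2+\sigma n^{b-3/2})$, and Lemma \ref{det} yields
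\begin{equation}\label{key}
U_1=-BU_2+O_p(\nu^2\sigma^2+\nu\sigma\,n^{b-a-1}).
\end{equation}
All four parts follow from (\ref{key}).

(i) Here $\sigma=1$, $B=O_p(\nu)$ and $D_0=\|U_1\|/\sqrt r$.

(ii) Since $\nu^2\le n^{-a}$, it suffices to show that $B=O_p(n^{-a})$. By (\ref{ols}) this follows from $\sqrt n\,G'X_2=O_p(1)$. The rows with $e_i=1$ are bounded in probability by Condition 2. For the other rows put $T_t=n^{-1/2}\sum_{l\le t}\wt x_{l2}$. Then $T_0=T_n=0$, and $\max_t\|T_t\|=O_p(1)$ by Condition 1. Summation by parts shows that row $i$ of $\sqrt n\,(L^jG)'X_2$ is
\begin{equation}\label{abel}
-g_{n1}^iT_j'-\sum_{t=2}^{n-j}(g_{nt}^i-g_{n,t-1}^i)T_{t+j-1}' .
\end{equation}
This is $O_p(1)$, because $\sum_t|g_{nt}^i-g_{n,t-1}^i|=O_p(1)$ by (\ref{incr}) when $e_i\ge3/2$. Take $j=0$.

(iii) Let $\wh P_k=UU'$, let $P_k$ project onto the last $m$ coordinates, and put $\wh P_{q+1}=P_{q+1}=I$. Since $\nu\sigma=n^{a_{k-1}-a_k}$, (\ref{ols}) and (\ref{key}) give $\|\wh P_k-P_k\|=\sqrt2\|U_1\|=O_p(\delta_k)$. Now use $\wh A_{1j}\wh A_{1j}'=\wh P_{j+1}-\wh P_j$ and $A_{1j}A_{1j}'=P_{j+1}-P_j$.

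(iv) If $j_0=0$, then $\rho=\|X_2'R\|=O_p(\sigma^2)$, so the last term in (\ref{key}) is absent.\hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

Take $k=1$ above, so that $\rho=O_p(\tau)$. The assumption $b\le a+1/2$ gives $\nu\tau=O(n^{-1/2})$. By (\ref{lag}), $K_j'G=O_p(\tau)$, and so
\[
S^{-1}X_1'L^jX=(I,0)+N^{-1}H_n^{-1}G'(-K_j,\;L^jX_2)=(I,0)+O_p(\nu\tau).
\]
Write $\wh WU=U\Lambda$. By Lemma \ref{det}, $(L^jX)'XU=O_p(\tau)$ and $\Lambda=O_p(\tau^2)$. The upper block of the eigenvalue equation is $\sum_j(X_1'L^jX)(L^jX)'XU=U_1\Lambda$. Multiplying it by $S^{-1}$ gives
\begin{equation}\label{foc}
\sum_{j=0}^{j_0}(L^jX_1)'(X_1U_1+X_2U_2)=O_p(\nu\tau^2)=o_p(\tau).
\end{equation}
The proof of (ii) showed that $NB=O_p(n^{-1/2})$. Hence, by Lemma \ref{det},
\[
NU_1=-NBU_2+H_n^{-1}N^{-1}S(U_1+BU_2)=O_p(n^{-1/2}),
\]
and therefore $(L^jX_1)'X_1U_1=SU_1-K_j'G\,NU_1=SU_1+o_p(\tau)$. Insert this in (\ref{foc}) and multiply by $n^aS^{-1}$. As $\nu^2\tau=O(n^{-a})$, we obtain
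\[
n^aU_1=-\mathrm{diag}(n^{a-e_i})\,H_n^{-1}C_nU_2+o_p(1),\qquad
C_n=\frac{\sqrt n}{j_0+1}\sum_{j=0}^{j_0}(L^jG)'X_2 .
\]
The diagonal matrix tends to $J$. The square matrix $U_2$ satisfies $U_2'U_2=I-U_1'U_1\to I$ in probability, so it does not affect the limit of the norm.

It remains to show that $C_n\dto\int g\,dw_2'+\Delta$, jointly with $H_n\dto H$. For rows with $e_i=1$ this is Condition 2. For the others use (\ref{abel}), where $T_{\lceil ns\rceil}$ converges weakly to $T(s)=w_2(s)-sw_2(1)$. Replacing $T_t$ by a step function on a fixed grid changes (\ref{abel}) by at most $O_p(1)$ times the modulus of continuity of $T_{\lceil ns\rceil}$. Letting $n\to\infty$ and then refining the grid gives the limit $-\int T'\,dg^i$. This equals $\int g^i\,dw_2'$, since $\int g^i=0$.

Finally, $w_2$ is a linear transform of $w_1$ plus an independent nondegenerate Brownian motion, and $g$ is a function of $w_1$. Given $w_1$, the matrix $H^{-1}(\int g\,dw_2'+\Delta)$ is thus Gaussian with nonsingular covariance. Since $J\neq0$, the limit is almost surely positive.\hfill$\Box$

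\subsection{Proofs for Section 4}\label{sec:ex}

Write $X^i$ for the $i$th column of $X$. In each example $r=1$, and we put $\gamma=\wh A_2$ and $u=X\gamma$.

\medskip
\noindent{\bf Example 1.} This is a case of Theorem \ref{th2}, but it can also be checked directly. Let $\zeta_n=n^{-3/2}\sum_t(t-n/2)x_{t2}$, so that $\zeta_n\dto N(0,1/12)$. The diagonal entries of $\wh\Sigma_j$ are $n^2\{1/12+o_p(1)\}$ and $O_p(1)$. Both off-diagonal entries are $n^{1/2}\{\zeta_n+o_p(1)\}$. Hence
\[
\wh W_{11}=(j_0+1)n^4\{1/144+o_p(1)\},\quad
\wh W_{12}=(j_0+1)n^{5/2}\{\zeta_n/12+o_p(1)\},\quad
\wh W_{22}=O_p(n).
\]
When $\wh W_{11}>\wh W_{22}$ we have $D_0=|\sin\theta|$, where $|\theta|<\pi/4$ and $\tan2\theta=2\wh W_{12}/(\wh W_{11}-\wh W_{22})$. So $n^{3/2}D_0=12|\zeta_n|+o_p(1)$. The claim in Remark 3 follows because the off-diagonal entry of $\wh W^{1/2}$ is $\wh W_{12}/\tr(\wh W^{1/2})$, while $W^x$ is diagonal with $W^x_{22}\to1$ in probability.\hfill$\Box$

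\medskip
\noindent{\bf Example 2.} Consider the $j_0+1$ linear equations $(L^jX^1)'Xv=0$, $0\le j\le j_0$. Since $p-1=j_0+2$, they have a unit solution $v$ with $v_1=0$. All columns of $X$ except the first are $O_p(n^{a-1/2})$, so $\gamma'\wh W\gamma\le v'\wh Wv=O_p(n^{4a-2})$. Thus
\[
(L^jX)'u=O_p(n^{2a-1})\quad(j\le j_0),\qquad\|u\|^2=\gamma'X'u=O_p(n^{2a-1}).
\]
Since $j_0\ge a+1$, the first bound gives $\{(I-L)^{a+1}X^1\}'u=O_p(n^{2a-1})$. With $\mathbf 1$ the vector of ones and $\bar x^1$ the sample mean of $x_t^1$,
\[
(I-L)^{a+1}X^1=n^{-1/2}(\nabla^{a+1}x_t^1)_{t\le n}-n^{-1/2}\bar x^1(I-L)^{a+1}\mathbf 1 .
\]
The series $\nabla^{a+1}x_t^1$ is $I(a)$, so the first vector on the right is $O_p(n^{a-1/2})$. Its inner product with $u$ is therefore $O_p(n^{2a-1})$. Next, $(I-L)\mathbf 1$ is the first unit vector, so
\[
\{(I-L)^{a+1}\mathbf 1\}'u=\sum_{l=0}^a(-1)^l\binom al u_{l+1}=(-1)^an^{-1/2}\gamma'h .
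\]
It follows that $n^{-1}\bar x^1\gamma'h=O_p(n^{2a-1})$. But $n^{-2a-1/2}\bar x^1$ has a nondegenerate normal limit, so $\gamma'h=O_p(n^{-1/2})$. Finally $D_0=\|A_2-\gamma\gamma'A_2\|$, whence $|h_p|=|h'A_2|\le\|h\|D_0+|\gamma'h|$. This is (\ref{incons}).\hfill$\Box$

\medskip
\noindent{\bf Example 3.} Use the split $k=1$, for which $\rho=O_p(n^{1/2})$. Lemma \ref{det} gives $\gamma'\wh W\gamma=O_p(n)$ and $(X^1)'u=O_p(n^{1/2})$. Suppose that $D_0=o_p(n^{-1/2})$. Then $\gamma_2=o_p(n^{-1/2})$, and we may choose the sign of $\gamma$ so that $\gamma_3\to1$ in probability. Now $\|X^1\|^2$ has exact order $n^3$, $(X^1)'X^2=O_p(n^2)$, and $(X^1)'X^3=O_p(n)$ by (\ref{abel}). Hence $\gamma_1=o_p(n^{-3/2})$, and $u=\gamma_3X^3+Gc$ with $c=o_p(1)$.

Choose $v=(-\beta,1,0)'$ so that $\{(I+L)X^1\}'Xv=0$. By Lemma \ref{size}, $n\beta\dto\int g^1g^2/\int(g^1)^2$. The entries $g_{nt}^2-n\beta g_{nt}^1$ of $Xv$ converge weakly, as a process, to
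\[
\phi=g^2-g^1\textstyle\int g^1g^2\big/\int(g^1)^2 .
\]
Because $j_0=1$,
\[
2v'\wh W\gamma=\sum_{\pm}\sum_{i=1}^3\big[\{(I\pm L)X^i\}'Xv\big]\big[\{(I\pm L)X^i\}'u\big].
\]
The left side is $O_p(n)$, as $\gamma$ is an eigenvector. The terms with $i=2$ are $O_p(n)\,o_p(n^{1/2})$, and those with $i=3$ are $O_p(n^{1/2})$. The term with $i=1$ and the plus sign is zero. With $K=(I-L)X^1$, we conclude that $(K'Xv)(K'u)=o_p(n^{3/2})$.

On the other hand, the identity in (\ref{lag}) gives
\[
n^{-1}K'Xv\dto\xi=g^1(0)\phi(0)+\int_0^1w^1\phi,\qquad n^{-1/2}K'u=g_{n1}^1x_1^3+o_p(1).
\]
The second relation uses $K'G=O_p(n^{1/2})$ and the independence of the components. Both $g^1(0)$ and $x_1^3$ are nondegenerate normal. Moreover $\xi=\int(w^1+c_1+c_2g^1)\,w^2$, where $c_1,c_2$ depend only on $w^1$. The bracket does not vanish identically, because $w^1$ is not differentiable. So given $w^1$, the variable $\xi$ is nondegenerate normal. Both normalized factors are thus bounded away from zero in probability, a contradiction.

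Finally, $\|\wh P_2-P_2\|=O_p(\delta_2)=O_p(n^{-1})$, so $D_1\ge D_0-O_p(n^{-1})$.\hfill$\Box$

\medskip
\noindent{\bf Example 4.} If $c_k$ decreases and $kc_k\to0$, then $\sum c_k\sin k\lambda$ converges uniformly (Zygmund 1959, Chapter V, Theorem 1.3). The Gaussian process $\varepsilon_t$ therefore has a continuous spectral density, equal to $I/(2\pi)$ at zero. The covariances of its normalized partial sums converge to those of standard Brownian motion, and Gaussian fourth moments give tightness. So Condition 1 holds. The process is ergodic, so its sample autocovariances also converge.

We have $X_1'X_2=Q_n+O_p(1)$, where $Q_n=n^{-1}\sum_{1\le s\le t\le n}z_sx_{t2}$. The mean of $Q_n$ is
\[
\frac1n\sum_{t=1}^n\sum_{k=2}^{t-1}\frac1{k\log k}\longrightarrow\infty .
\]
Its variance is bounded, since $Q_n$ is a Gaussian quadratic form whose matrix has bounded Frobenius norm, and the covariance matrix of the variables has bounded spectral norm. Hence $nB=X_1'X_2/H_n\to\infty$ in probability. By (\ref{key}), $U_1=-BU_2+O_p(n^{-1})$, and $|U_2|\to1$ in probability by Theorem \ref{th1}(i). Thus $nD_0=n|U_1|\to\infty$ in probability.\hfill$\Box$

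\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Ammon, D., Hartl, T. and Tschernig, R. (2026). Estimation and model selection in factor models with long memory. arXiv:2611.22289.
\item Chan, T. F. and Hansen, P. C. (1990). Computing truncated singular value decomposition least squares solutions by rank revealing QR-factorizations. {\sl SIAM Journal on Scientific and Statistical Computing}, 11, 519--530.
\item Chen, W. W. and Hurvich, C. M. (2006). Semiparametric estimation of fractional cointegrating subspaces. {\sl The Annals of Statistics}, 34, 2939--2979.
\item Dopico, F. M., Moro, J. and Molera, J. M. (2000). Weyl-type relative perturbation bounds for eigensystems of Hermitian matrices. {\sl Linear Algebra and its Applications}, 309, 3--18.
\item Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. {\sl Proceedings of the National Academy of Sciences}, 35, 652--655.
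\item Gao, Z. and Tsay, R. S. (2020). Modeling high-dimensional unit-root time series. arXiv:2005.03496.
\item Hamilton, J. D. (1994). {\sl Time Series Analysis}. Princeton University Press.
\item Harris, D. (1997). Principal components analysis of cointegrated time series. {\sl Econometric Theory}, 13, 529--557.
\item Sims, C. A., Stock, J. H. and Watson, M. W. (1990). Inference in linear time series models with some unit roots. {\sl Econometrica}, 58, 113--144.
\item Stock, J. H. (1987). Asymptotic properties of least squares estimators of cointegrating vectors. {\sl Econometrica}, 55, 1035--1056.
\item Stock, J. H. and Watson, M. W. (1993). A simple estimator of cointegrating vectors in higher order integrated systems. {\sl Econometrica}, 61, 783--820.
\item Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. {\sl The Annals of Statistics}, 41, 2905--2947.
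\item Zhang, R., Robinson, P. and Yao, Q. (2019). Identifying cointegration by eigenanalysis. {\sl Journal of the American Statistical Association}, 114, 916--927. arXiv:1505.00821.
\item Zygmund, A. (1959). {\sl Trigonometric Series}, Vol.\ I, 2nd ed. Cambridge University Press.
\end{description}

\end{document}
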